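# A Short Regret Analysis of Expected Improvement for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran-The et al. (NeurIPS 2022) proved that LinEI, an expected improvement (EI) algorithm for linear contextual bandits, has regret $\mathcal O(d\sqrt{T\ln^2(T)\ln(T/\delta)})$ with probability $1-\delta$. We give a short, self-contained proof of this theorem with explicit constants. Truncating the Gaussian variable in the definition of EI at two levels bounds EI from both sides by upper confidence bound (UCB) indices. It follows that LinEI is approximately optimistic in every round, and the usual analysis of LinUCB finishes the proof. One deterministic lemma replaces the six EI lemmas of the original argument, and the closed form of EI is never used. The same lemma also handles the arm selection step of NeuralEI.

## 1 Introduction

In a contextual bandit, a learner repeatedly chooses among arms described by feature vectors and sees only the reward of its choice. UCB algorithms for this problem have a very short analysis. The optimal reward is at most the estimate of the played arm plus its confidence width, and the widths of the played arms have a small sum.

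EI has appeared to need more, because its score is a nonlinear function of the estimate and the width. Tran-The et al. [9] introduced LinEI, which maximizes EI when the maximum reaches a threshold and plays greedily otherwise. Their main result, Theorem 3.2 of [9], gives $\tilde{\mathcal O}(d\sqrt T)$ regret against adaptively chosen contexts. Their proof, the only one we know of, follows the Bayesian optimization literature [3, 13]. It compares EI with the true improvement through the function $\tau(z)=z\Phi(z)+\phi(z)$, splits the regret at the incumbent, and bounds each of the two terms in each of the two branches of the algorithm.

We show that the UCB argument can be used directly. This paper contributes the following:

- We prove that the thresholded EI rule is approximately optimistic (Lemma 3.1). The statement involves neither the true rewards nor a confidence event. Its proof uses only two facts about a standard normal $Z$: $\mathbb P(Z\ge1)>1/7$ and $\mathbb E[Z\mathbf 1\{Z>\ell\}]=\phi(\ell)$.

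- We deduce the LinEI theorem at full strength, for the unchanged algorithm and for all horizons simultaneously (Theorem 3.2). We also prove the least squares estimates that it needs, so the only quoted result is Ville's maximal inequality.

- As a secondary application, we bound the regret of NeuralEI conditionally on two network estimates that [9] also uses (Theorem 4.1).

Complete proofs are in the Supplementary Material.

## 2 Problem Setting

There are $K$ arms and an unknown vector $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le1$. In round $t$, an adversary who knows the past chooses contexts $x_{1,t},\dots,x_{K,t}\in\mathbb R^d$ of norm at most $1$. The mean reward of arm $i$ is $h_{i,t}=x_{i,t}^\top\theta^*$. The learner plays an arm $a(t)$ and receives $r_t=h_{a(t),t}+\xi_t$.

Let $\mathcal F_t$ contain the first $t-1$ rounds together with the contexts and the chosen arm of round $t$. The noise is conditionally $R$-sub-Gaussian:
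$$\mathbb E[e^{u\xi_t}\mid\mathcal F_t]\le e^{u^2R^2/2}\qquad\text{for all }u\in\mathbb R.$$

We write $y_+=\max\{y,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$.

**Performance Measure.** The regret of round $t$ is $\Delta_t=\max_ih_{i,t}-h_{a(t),t}$, which is at most $2$. The cumulative regret is $\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_t$.

## 3 The LinEI Algorithm for Linear Bandits

This section recalls the algorithm of [9] and states our results for it.

**Posterior Distribution.** Write $x_t=x_{a(t),t}$ and set
$$X(t)=\lambda I+\sum_{j<t}x_jx_j^\top,\qquad \hat\theta_t=X(t)^{-1}\sum_{j<t}r_jx_j,\qquad v_t=R\sqrt{3d\ln(t/\delta)}+1 .$$
We take $\lambda=1$, the value used in [9]. Remark 3 covers every fixed $\lambda>0$. LinEI models $\theta^*$ by $\mathcal N(\hat\theta_t,v_t^2X(t)^{-1})$. Under this model, $h_{i,t}$ has mean and standard deviation
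$$\hat h_{i,t}=x_{i,t}^\top\hat\theta_t,\qquad w_{i,t}=v_t\|x_{i,t}\|_{X(t)^{-1}} .$$
We call these the estimate and the width of arm $i$, and drop the index $t$ when the round is fixed.

**Expected Improvement.** The incumbent is $r^+=\max_i\hat h_i$, and the EI of arm $i$ is
$$\alpha_i=\mathbb E_Z\big[(\hat h_i+w_iZ-r^+)_+\big].$$

### 3.1 The Selection Rule

---

**Algorithm 1** One round of thresholded EI

**Input:** estimates $\hat h_i\in\mathbb R$, widths $w_i\ge0$, threshold $\varepsilon>0$

1. If $\max_i\alpha_i\ge\varepsilon$, return any $a\in\arg\max_i\alpha_i$.
2. Otherwise, return any $a\in\arg\max_i\hat h_i$.

---

LinEI has two parameters, $C_0$ and $\beta$. In round $t$ it runs Algorithm 1 with $\hat h_{i,t}$, $w_{i,t}$ and $\varepsilon_t=C_0t^{-\beta}$.

### 3.2 Theoretical Analysis

The arm $a$ played by LinUCB satisfies $\max_i(\hat h_i+w_i)=\hat h_a+w_a$. All that we need to know about EI is that it satisfies a relaxed form of this identity.

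**Lemma 3.1 (Approximate optimism).** *Let $a$ be the arm returned by Algorithm 1. If $\ell\ge0$ and $w_a\phi(\ell)<\varepsilon$, then*
$$\max_i\,(\hat h_i+w_i)\le\hat h_a+7\ell w_a+7\varepsilon .$$

Take $\ell=\sqrt{2\beta\ln T}$. When every estimate is within one width of the truth, the lemma leads to
$$\Delta_t\le(1+7\ell)\,w_{a(t),t}+7\varepsilon_t\qquad(t\le T).\tag{1}$$
Summing over the rounds gives the main theorem.

**Theorem 3.2.** *Let $\delta\in(0,1)$, $C_0\ge1$ and $\beta\ge1/2$. With probability at least $1-\delta$, LinEI satisfies, for all $T\ge1$,*
$$\mathrm{Reg}(T)\le\big(1+7\sqrt{2\beta\ln T}\big)\,v_T\sqrt{2dT\ln(T+1)}+14\,C_0\sqrt T.\tag{2}$$
*In particular, for $\sqrt d\le C_0\le d$, $1/2\le\beta\le3$ and $T\ge2$,*
$$\mathrm{Reg}(T)=\mathcal O\Big(d\sqrt{T\ln^2(T)\ln(T/\delta)}\Big),$$
*with a constant that depends only on $R$.*

The last assertion is Theorem 3.2 of [9].

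## 4 The NeuralEI Algorithm for Neural Contextual Bandits

Lemma 3.1 does not depend on how the estimates are produced, so it also applies to the second algorithm of [9]. Here the mean rewards $h_{i,t}\in[0,1]$ need not be linear. NeuralEI runs Algorithm 1 with
$$\hat h_{i,t}=f(x_{i,t};\theta_{t-1}),\qquad w_{i,t}=\nu\sigma_{i,t},\qquad\varepsilon_t=C_0t^{-\beta}.$$
The network $f(\cdot\,;\theta_{t-1})$ is trained on the earlier rounds, $\sigma_{i,t}\ge0$ is computed from its gradients, and $\nu\ge1$ is a scale parameter.

### 4.1 Regret Analysis

**Theorem 4.1.** *Let $C_0\ge1$, $\beta\ge2$ and $\eta\ge0$. On every run of NeuralEI for which*
$$|h_{i,t}-\hat h_{i,t}|\le\nu\sigma_{i,t}+\eta\quad(i\le K,\ t\le T)\qquad\text{and}\qquad\sum_{t=1}^T\min\{\sigma_{a(t),t},1\}\le\Gamma,\tag{3}$$
*we have*
$$\mathrm{Reg}(T)\le\big(1+7\sqrt{2\beta\ln T}\big)\,\nu\Gamma+12C_0+2\eta T.$$

**Remark 1.** We do not reprove (3). In [9], these estimates are taken from Lemmas 4.3 and 4.8 of Zhang et al. [15], for a sufficiently wide and sufficiently trained network. Let $\tilde d$ be the effective dimension of the neural tangent kernel. Treating $R$, $\delta$ and the kernel norm of the reward as constants, the values there satisfy
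$$\eta T=\mathcal O(1),\qquad\Gamma^2=\mathcal O\big(T\tilde d\ln(1+TK)\big),\qquad\nu^2=\mathcal O\big(\tilde d\ln(1+TK)\big).$$
For $C_0\le\tilde d$, our bound becomes $\mathcal O(\tilde d\ln(1+TK)\sqrt{\beta T\ln T})$. This is the $\tilde{\mathcal O}(\tilde d\sqrt T)$ rate announced in [9].

**Remark 2.** The display in Theorem 4.2 of [9] has $\sqrt{\ln(1+TK)}$ in place of our $\ln(1+TK)$, and we do not claim that sharper form. The additional factor comes from $\nu$, which also multiplies the final estimate in the proof given there.

### 4.2 Technical Challenges

In [9], the error $\eta$ enters the argument of $\tau$, and a second case with an auxiliary posterior sample is introduced to control it. Lemma D.16 of [9] then treats $\tau(c_t)/\tau(-c_t)$ as bounded, where $c_t=\sqrt{4\ln t+2\ln K}$. However, this ratio is at least $c_t/\phi(c_t)=\sqrt{2\pi}\,c_tKt^2$.

Our argument has no such step. Lemma 3.1 is applied before the estimates are compared with the true rewards, so $\eta$ enters additively.

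## 5 Related Works and Discussion

**Expected Improvement.** The algorithms and the rate in Theorem 3.2 are due to [9]. The comparison of EI with the true improvement through $\tau$ comes from Bull [3] and was carried to noisy observations in [13, 10]. Wang and de Freitas [13] use a lower bound on EI to show that the estimate of the played point is close to the incumbent. Nguyen et al. [8] obtain such a lower bound from a threshold, and a related step appears in the recent analysis [12]. Our truncation at $\ell$ rests on the same Gaussian decay, but needs no formula for EI.

The table compares the two proofs of the LinEI theorem.

| Step | In [9] | Here |
|---|---|---|
| Compare EI with the true improvement | Lemma C.4 | not needed |
| Bound two regret terms in two branches, then combine | Lemmas C.5–C.9 | Lemma 3.1, where the incumbent cancels |
| Confidence bound and sum of widths | quoted (Lemmas C.2, C.3) | proved (Lemma A.1) |
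| Sum the thresholds | Lemma C.1 and three ranges of $\beta$ | $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ |

**Optimism in Linear Bandits.** Lemma A.1 and the passage from optimism to regret are standard [4, 1]. Our proof of that lemma follows Abbasi-Yadkori et al. [1], who use the method of mixtures [5]. Restricting to the event $\{Z\ge1\}$ borrows the idea of a constant probability of optimism from the analysis of Thompson sampling [2].

Relaxed forms of optimism have been used for other algorithms in [6, 7], and a correspondence between probability of improvement and UCB is given in [14]. What we add is the reduction of thresholded EI to optimism in Lemma 3.1.

## 6 Conclusion

Thresholded EI satisfies the defining inequality of UCB, up to a factor of order $\sqrt{\beta\ln T}$ on the width of the played arm and an additive multiple of the threshold. The regret bound for LinEI follows from this fact and the standard analysis of LinUCB. The same reduction is available for any reward model with valid and summable confidence widths.

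# Supplementary Material

## A Regret Analysis for LinEI

### A.1 Auxiliary Results

We use Ville's inequality [11]: a nonnegative supermartingale $(M_t)_{t\ge1}$ with $M_1=1$ satisfies $\mathbb P(\exists t:M_t\ge1/\delta)\le\delta$. The following standard lemma holds for every way of choosing the arms.

**Lemma A.1.** *Let $s_t=\|x_t\|_{X(t)^{-1}}$.*

*(a) For all $T$, $\ \sum_{t=1}^Ts_t\le\sqrt{2dT\ln(T+1)}$.*

*(b) With probability at least $1-\delta$, $\ |h_{i,t}-\hat h_{i,t}|\le w_{i,t}$ for all $i$ and $t$.*

*Proof.* The eigenvalues of $X(t)$ lie in $[1,t]$. Hence $s_t\le1$ and $D_t:=\det X(t)\le t^d$.

(a) The rank-one update of $X(t)$ gives $D_{t+1}=D_t(1+s_t^2)$. Since $y\le2\ln(1+y)$ on $[0,1]$,
$$\sum_{t=1}^Ts_t^2\le2\ln D_{T+1}\le2d\ln(T+1).$$
The claim follows by Cauchy–Schwarz.

(b) Suppose first that $R>0$, and put $S_t=R^{-1}\sum_{j<t}\xi_jx_j$. For each $u\in\mathbb R^d$, the noise assumption makes
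$$\exp\Big(u^\top S_t-\tfrac12\sum_{j<t}(u^\top x_j)^2\Big)$$
a nonnegative supermartingale starting at $1$. So is its average over $u\sim\mathcal N(0,I)$, which equals
$$M_t=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{u^\top S_t-\frac12u^\top X(t)u}\,du=D_t^{-1/2}\exp\Big(\tfrac12\|S_t\|^2_{X(t)^{-1}}\Big).$$
By Ville's inequality, with probability at least $1-\delta$, for all $t$,
$$\|S_t\|^2_{X(t)^{-1}}\le d\ln t+2\ln(1/\delta)\le3d\ln(t/\delta).$$
If $R=0$, the noise vanishes and we take $S_t=0$. In both cases $\hat\theta_t-\theta^*=X(t)^{-1}(RS_t-\theta^*)$, so Cauchy–Schwarz gives
$$|\hat h_{i,t}-h_{i,t}|\le\|x_{i,t}\|_{X(t)^{-1}}\big(R\|S_t\|_{X(t)^{-1}}+1\big)\le w_{i,t}.\qquad\square$$

### A.2 Proof for Lemma 3.1

Put $U_i(z)=\hat h_i+zw_i-r^+$, so that $\alpha_i=\mathbb E[U_i(Z)_+]$. Since $U_i$ is affine with slope $w_i\ge0$, and $\ell\ge0$,
$$U_i(1)_+\mathbf 1\{Z\ge1\}\ \le\ U_i(Z)_+\ \le\ U_i(\ell)_++w_iZ\,\mathbf 1\{Z>\ell\}.$$
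Take expectations, using $\mathbb P(Z\ge1)=0.158\ldots>1/7$:
$$\tfrac17U_i(1)\ \le\ \alpha_i\ \le\ U_i(\ell)_++w_i\phi(\ell).\tag{4}$$

We claim that
$$\max_i\alpha_i\le U_a(\ell)+\varepsilon.\tag{5}$$
If $\max_i\alpha_i<\varepsilon$, then $a$ is greedy, so $U_a(\ell)=\ell w_a\ge0$ and (5) holds. Otherwise, (4) and the hypothesis give
$$\varepsilon\le\max_i\alpha_i=\alpha_a<U_a(\ell)_++\varepsilon.$$
This forces $U_a(\ell)>0$, and (5) holds again.

By (4), (5) and $\hat h_a-r^+\le0$, every arm $i$ satisfies
$$\hat h_i+w_i-r^+\ \le\ 7\alpha_i\ \le\ 7(\hat h_a-r^++\ell w_a+\varepsilon)\ \le\ \hat h_a-r^++7\ell w_a+7\varepsilon.$$
Adding $r^+$ proves the lemma. $\square$

### A.3 Proof for Theorem 3.2

Work on the event of Lemma A.1(b). Fix $T$, set $\ell=\sqrt{2\beta\ln T}$, and consider a round $t\le T$ with $a=a(t)$.

If $w_a>2$, then (1) holds because $\Delta_t\le2$. If $w_a\le2$, then $C_0\ge1$ gives
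$$w_a\phi(\ell)\le\frac{2}{\sqrt{2\pi}}\,T^{-\beta}<\varepsilon_t,$$
so Lemma 3.1 applies and
$$\Delta_t\le\max_i(\hat h_i+w_i)-(\hat h_a-w_a)\le(1+7\ell)w_a+7\varepsilon_t.$$
Thus (1) holds in every round $t\le T$.

Now $w_{a(t),t}\le v_Ts_t$, and $\beta\ge1/2$ gives $\sum_{t\le T}\varepsilon_t\le C_0\sum_{t\le T}t^{-1/2}\le2C_0\sqrt T$. Summing (1) and applying Lemma A.1(a) proves (2). The final assertion follows by inserting $C_0\le d$, $\beta\le3$ and the value of $v_T$. $\square$

**Remark 3 (Other values of $\lambda$).** A fixed $\lambda>0$ changes only the constants. Let $\kappa=\max\{\lambda^{1/2},\lambda^{-1/2}\}$.

In Lemma A.1, average over $\mathcal N(0,I/\lambda)$ and use
$$D_t=\det(X(t)/\lambda)\le\big(1+\kappa^2(t-1)\big)^d\le t^{\kappa^2d},\qquad s_t^2\le(1+\kappa^2)\ln(1+s_t^2),\qquad\|\lambda\theta^*\|_{X(t)^{-1}}\le\kappa.$$
This gives $\sum_{t\le T}s_t^2\le(1+\kappa^2)\kappa^2d\ln(T+1)$ and $|h_{i,t}-\hat h_{i,t}|\le\kappa w_{i,t}$.

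In Lemma 3.1, truncate at $\kappa$ instead of $1$. The left side becomes $\max_i(\hat h_i+\kappa w_i)$, and $7$ becomes $c=1/\mathbb P(Z\ge\kappa)$. Then (1) reads $\Delta_t\le(\kappa+c\ell)w_{a(t),t}+c\varepsilon_t$, and we sum as before.

## B Regret Analysis for NeuralEI

*Proof of Theorem 4.1.* Set $\ell=\sqrt{2\beta\ln T}$ and consider a round $t\le T$ with $a=a(t)$. We show that
$$\Delta_t\le(1+7\ell)\,\nu\min\{\sigma_{a,t},1\}+7\varepsilon_t+2\eta.\tag{6}$$

If $w_a>1$, then $\Delta_t\le1\le\nu\min\{\sigma_{a,t},1\}$, because $\nu\ge1$. If $w_a\le1$, then $\sigma_{a,t}\le1$ and $w_a\phi(\ell)<\varepsilon_t$. In this case (3) and Lemma 3.1 give
$$\Delta_t\le\max_i(\hat h_i+w_i)-(\hat h_a-w_a)+2\eta\le(1+7\ell)\nu\sigma_{a,t}+7\varepsilon_t+2\eta.$$
This proves (6). Sum it over $t$, using (3) and $7\sum_{t\ge1}t^{-2}<12$. $\square$
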